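# How Many Clusters Does Partial Matrix Completion Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial matrix completion returns an estimate of a low-rank matrix, together with a confidence matrix marking the entries that can be trusted. Hazan, Kalai, Kanade, Mohri and Sun showed that $|U|$ entries can be marked when the observations come from an arbitrary unknown set $U$. We ask whether the trusted entries can be described by clusters of rows and columns.

Let $U$ have density $\rho\le1/2$, let the rank be $k$, and let the squared error $\varepsilon\le1/k$ be small. In the worst case, one submatrix, or any collection of disjoint blocks, covers a $\rho^{\Theta(\sqrt{k/\varepsilon})}$ fraction of the matrix. Covering $\Omega(|U|)$ entries takes $\rho^{-\Theta(\sqrt{k/\varepsilon})}$ overlapping clusters, up to a logarithmic factor, or a block model with $\rho^{-\Theta(k/\varepsilon)}$ types. The upper bounds use nearly linearly many samples, and the lower bounds are unconditional.

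## 1 Introduction

In matrix completion, one sees some ratings of movies by users and predicts the rest. When the ratings come from an arbitrary distribution, parts of the matrix may be unpredictable. Hazan et al. [7] therefore ask for an estimate $\hat M$ of the target $M^\star$ and a **confidence matrix** $C\in[0,1]^{m\times n}$. The *coverage* $\|C\|_1=\sum_{ij}C_{ij}$ should be large, and the *loss*
$$\frac1{\|C\|_1}\sum_{ij}C_{ij}(\hat M_{ij}-M^\star_{ij})^2$$
should be small. For observations uniform on an unknown set $U$, they obtain coverage $|U|$.

Their opening example has two countries whose users rate only domestic movies. There the right confidence matrix consists of two blocks, and it comes with an explanation: this group of users is predictable on this group of movies. Their general algorithm instead returns an unstructured solution of a linear program with $mn$ variables.

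Is that generality necessary, or can the predictable entries always be explained by a few groups? We consider three versions of the question.

**Definition 1 (Clustered confidence).** Suppose $C=\sum_a f_ag_a^\top$ with nonnegative vectors $f_a,g_a$.

- $C$ has *$t$ clusters* if the sum has at most $t$ terms.
- $C$ has *overlap $t$* if each row and each column belongs to at most $t$ terms. The number of terms is unrestricted.
- $C$ has *$t$ types* if it has at most $t$ distinct rows and at most $t$ distinct columns.

Having $t$ types implies having $t$ clusters, which implies overlap $t$. A partition into any number of countries has overlap one.

**Challenges of clustering the confidence matrix.** We assume no cluster structure in $U$ or $M^\star$. The clusters must also work for every possible error matrix $\hat M-M^\star$, since that matrix is unknown. A natural approach is to pass to denser submatrices until $U$ looks random. This gives the exponent $k/\varepsilon$, the square of the correct one. Repeating it need not give large coverage either, because the submatrices may pile up on the same unobserved entries.

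### 1.1 Our contribution

We prove matching exponents for all three notions. The following corollaries specialize the results to a rank-$k$ target in $[-1,1]^{m\times n}$, uniform sampling from $U$, and $\varepsilon\le1/k$. Throughout, $c,c_0,\varepsilon_0$ are positive absolute constants.

**Corollary 2 (Upper bounds, uniform sampling).** Let $|U|=\rho mn$. From $\tilde O(k(m+n)/\varepsilon^2)$ observations one can compute $(\hat M,C)$ with expected loss at most $\varepsilon$. With probability at least $0.99$, $C$ has whichever of these forms we choose:

1. one submatrix with at least $(\rho/2)^{O(\sqrt{k/\varepsilon})}mn$ entries;
2. coverage at least $|U|/80$, with $(2/\rho)^{O(\sqrt{k/\varepsilon})}\log(2mn)$ clusters;
3. coverage at least $|U|/2$, with $(2/\rho)^{O(k/\varepsilon)}$ types.

**Corollary 3 (Lower bounds, uniform sampling).** Let $m=n$, $\varepsilon\le\varepsilon_0$ and $\rho\le1/2$. In each case below there is a set $U$ of size $\lceil\rho n^2\rceil$ on which no algorithm with expected loss at most $\varepsilon$ can guarantee the stated outcome with probability $1/2$.

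1. For every $n$: overlap $t$ and coverage at least $c_0t\big(\rho^{c\sqrt{k/\varepsilon}}n^2+\sqrt{k/\varepsilon}\,n\big)$.
2. For $1/\rho$ a power of two and infinitely many $n$: at most $\rho^{-ck/\varepsilon}$ types and coverage at least $|U|/128$.

In particular, there are sets with $|U|=n^{2-O(\sqrt{\varepsilon/k})}$ on which disjoint blocks cover only $O(\sqrt{k/\varepsilon}\,n)$ entries, while the algorithm of [7] covers $|U|$.

Corollary 2 follows from Theorem 8, and Corollary 3 from Theorems 10 and 11. For matrices of bounded max-norm, the cluster exponent is $\Theta(1/\varepsilon)$. For one submatrix, we attain it in polynomial time.

### 1.2 Related work

**Completion on clusters and submatrices.** Co-clustering methods such as [14] assume that the ratings themselves are clustered. Kelner et al. [10] complete a large submatrix as a step toward full completion under uniform sampling. We are not aware of earlier bounds on the structure of the confidence matrices of [7].

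**Disjointness and large zero submatrices.** The closest mathematical results concern set disjointness. Its communication complexity under product distributions was studied by Babai, Frankl and Simon [3], and under bounded mutual information by Bottesch, Gavinsky and Klauck [4]. Hunter, Milojević, Sudakov and Tomon [8] consider two families of subsets of $[r]$ with a $\rho$ fraction of disjoint pairs. They find cross-disjoint subfamilies of relative area $2^{-O(\sqrt{r\log(1/\rho)})}$.

Our single-submatrix bound for $k=1$ is an approximate, dimension-free relative of that theorem. For general $k$ we must control all bounded, signed, rank-$k$ errors at once. Our lower bounds adapt the hard distributions for disjointness [3] and indexing [11].

**Regularity and rounding.** Iterative refinement goes back to weak regularity [5], and fractional partitions into rectangles appear in the partition bound [9]. We also use the perturbation argument that bounds correlation by hypercontractivity [1], and intersections of random rectangles as in Lovett [13].

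## 2 Problem Setup and Preliminaries

Let $\pi$ be the uniform distribution on $[m]\times[n]$, and let $\pi_S$ be uniform on a set $S$ of entries. For a distribution $\nu$, write $\nu(F)=\sum\nu_{ij}F_{ij}$ and $\|M\|_\nu^2=\nu(M^2)$. We write $\|M\|_C$ when $\nu=C/\|C\|_1$, and $\|M\|_S$ when $\nu=\pi_S$. Products, powers and inequalities of $m\times n$ matrices are entrywise. Logarithms are natural, and $0<\varepsilon\le1$.

### 2.1 Matrix Classes

The max-norm $\|M\|_{\max}$ is the least value of $\max_i|u_i|\cdot\max_j|v_j|$ over factorizations $M_{ij}=\langle u_i,v_j\rangle$. The classes $\mathcal M^{\rm rk}_k$ and $\mathcal M^{\max}_K$ consist of the matrices in $[-1,1]^{m\times n}$ of rank at most $k$, or max-norm at most $K$, where $K\ge1$. We use three standard facts.

- $\mathcal M^{\rm rk}_k\subseteq\mathcal M^{\max}_{\sqrt k}$ [12].
- By Grothendieck's inequality [6], whose real constant is below $2$, if $\|M\|_{\max}\le D$ then there are random signs with $\mathbb E[\xi_i\zeta_j]=M_{ij}/(2D)$.
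- For distributions $P,Q$ on rows and columns, let $T(M)$ be the trace norm of $(\sqrt{P_i}M_{ij}\sqrt{Q_j})_{ij}$. It is the minimum of $(\mathbb E_P|u_i|^2\,\mathbb E_Q|v_j|^2)^{1/2}$ over factorizations on the support of $P\times Q$, and
$$T(M)\le\|M\|_{\max},\qquad T(M)\le\sqrt{\operatorname{rank}M}\,\|M\|_{P\times Q}.\tag{1}$$

### 2.2 The Partial Matrix Completion Problem

We receive $N$ independent observations. Each has a location $(i,j)\sim\mu$ and a value in $[-1,1]$ with conditional mean $M^\star_{ij}$. Let $\mu_{\max}=\max\mu_{ij}$.

**Theorem 4 (Hazan et al. [7]).** Suppose $M^\star\in\mathcal M^{\max}_K$ and $N\ge c_0\varepsilon^{-2}(K^2(m+n)+\log(1/\delta))$. There is an algorithm returning $\hat M\in\mathcal M_K^{\max}$ and $C$ that, with probability at least $1-\delta$, have coverage at least $1/\mu_{\max}$ and loss at most $\varepsilon$. A polynomial-time algorithm does the same with $O(K^4/\varepsilon^2)$ times as many samples.

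## 3 An Inefficient Rounding Algorithm

We round an arbitrary confidence matrix $C$, without looking at the observed values. Set
$$\nu=C/\|C\|_1,\qquad \rho=\|C\|_1/(mn),\qquad \Lambda=\log(e/\rho),$$
so that $\nu\le\pi/\rho$. Let $\kappa=\sqrt{k/\varepsilon}+k$ for $\mathcal M^{\rm rk}_k$, and $\kappa=K^2/\varepsilon$ for $\mathcal M^{\max}_K$. Put
$$\gamma=\frac1{8000\kappa},\qquad p=\frac1{1-\gamma},\qquad \Gamma=4(4/\rho)^{2/\gamma}.$$

For a nonnegative rank-one matrix $h$, define
$$\theta(h)=\Lambda+\log\frac{\nu(h)}{\|h\|_{L^p(\pi)}},\qquad \Phi(h)=\nu(h)\theta(h),$$
with $\Phi(h)=0$ if $\nu(h)=0$. The clusters come from the following program over finite families.

$$\boxed{\ \text{maximize }\sum_a\Phi(h_a)\quad\text{subject to }h_a\ge0,\ \operatorname{rank}h_a\le1,\ \sum_ah_a\le1.\ }\tag{MP}$$

The objective rewards clusters on which $\nu$ is dense. The choice $p>1$ penalizes small clusters, and the last constraint keeps clusters from piling up.

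**Algorithm 1.** Let $m'=\max\{1,\lfloor m/\Gamma\rfloor\}$ and $n'=\max\{1,\lfloor n/\Gamma\rfloor\}$.

1. Solve (MP) and discard the terms with $\Phi\le0$.
2. Choose a term $h=fg^\top$, $f,g\ge0$, with probability proportional to $\nu(h)$. Let $P\propto f^p$ and $Q\propto g^p$.
3. Let $f_0,g_0$ be medians of $f,g$ under $P,Q$. Condition $P$ on $f\le f_0$ and $Q$ on $g\le g_0$, obtaining $P',Q'$.
4. Independently draw a set $A$ of $m'$ rows and a set $B$ of $n'$ columns, with inclusion probabilities $m'P'_i$ and $n'Q'_j$. Return $R=A\times B$.

**Theorem 5.** Algorithm 1 is well defined. It returns a submatrix with at least $mn/(4\Gamma^2)$ entries such that, for every $M$ in the class,
$$\mathbb E\|M\|_R^2\le64\Lambda\|M\|_C^2+4\varepsilon.$$
Repeated runs give a random confidence matrix with coverage $\|C\|_1/80$ and at most $\Gamma^2\log(2mn)$ clusters, which satisfies twice this bound.

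The main step is the next inequality. Given $P,Q$ and a nonnegative matrix $F$ on the support of $P\times Q$, let
$$J(F)=\inf\sum_b\|h_b\|_{L^p(P\times Q)}.$$
The infimum is over finite decompositions $F=\sum_bh_b$ into nonnegative rank-one matrices.

**Proposition 6.** Let $\sigma$ be a distribution on the support of $P\times Q$, and let $L\ge0$. Suppose
$$1-J(F)\le L\,(1-\sigma(F))\qquad\text{whenever }0\le F\le1.\tag{2}$$
Then every $M$ with entries in $[-1,1]$ satisfies
$$\|M\|_{P\times Q}^2\le2L\|M\|_\sigma^2+2000\gamma\,\big(T(M)+T(M)^2\big).$$

Rounding to a block model needs a different, simpler procedure.

**Theorem 7.** There is a set $S$ with $|S|\ge\|C\|_1/2$ whose indicator has at most $e^{3k\Lambda/\varepsilon}$ types, such that
$$\|M\|_S^2\le16\Lambda\|M\|_C^2+2\varepsilon\qquad\text{for all }M\in\mathcal M^{\rm rk}_k.$$

Combining these results with Theorem 4 gives a guarantee for arbitrary sampling distributions.

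**Theorem 8.** Let $M^\star$ belong to $\mathcal M^{\max}_K$, or to $\mathcal M^{\rm rk}_k$ with $K=\sqrt k$. Put $\rho=1/(mn\mu_{\max})$, and suppose
$$N\ge c_0\,\varepsilon^{-2}\log^2(e/\rho)\Big(K^2(m+n)+\log\frac1{\varepsilon\delta}\Big).$$
One can output $(\hat M,C)$ with expected loss at most $\varepsilon$ such that, with probability at least $1-\delta$, $C$ has any chosen one of these forms:

1. a submatrix with at least $(\rho/2)^{O(\kappa)}mn$ entries;
2. coverage at least $1/(80\mu_{\max})$, with $(2/\rho)^{O(\kappa)}\log(2mn)$ clusters;
3. for the rank class, coverage at least $1/(2\mu_{\max})$, with $(2/\rho)^{O(k/\varepsilon)}$ types.

## 4 An Efficient Rounding Algorithm

For the max-norm class and one submatrix, a density increment suffices.

**Theorem 9.** Given $C$ with coverage $\rho mn$, one can sample in polynomial time a submatrix $R$ with $|R|\ge(\rho/2)^{O(K^2/\varepsilon)}mn$, such that
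$$\mathbb E\|M\|_R^2\le2\|M\|_C^2+\varepsilon\qquad\text{for all }M\in\mathcal M^{\max}_K.$$

This can be applied directly to the output of the efficient algorithm in Theorem 4.

## 5 Lower Bounds

For the lower bounds we give the algorithm the set $U$, the exact values of $M^\star$ on $U$, and unlimited time. Call it *$\varepsilon$-accurate* if its expected loss is at most $\varepsilon$ for every target in the class. A property of $C$ is *unattainable on $U$* if, when all revealed values are zero, every $\varepsilon$-accurate algorithm achieves it with probability less than $1/2$.

**Theorem 10.** Let $\varepsilon\le\varepsilon_0$ and $0<\rho\le1/2$. Put $\kappa_0=\min\{\sqrt{k/\varepsilon},1/\varepsilon\}$ for $\mathcal M^{\rm rk}_k$, and $\kappa_0=1/\varepsilon$ for $\mathcal M^{\max}_K$. For every $n$ there is a set $U\subseteq[n]^2$ of size $\lceil\rho n^2\rceil$ on which, for every $t$, the following is unattainable:
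$$C\text{ has overlap }t\quad\text{and}\quad\|C\|_1\ge c_0t\,(\rho^{c\kappa_0}n^2+\kappa_0n).$$

**Theorem 11.** Consider $\mathcal M^{\rm rk}_k$ for any $k\ge1$. Let $\varepsilon\le\varepsilon_0$ and $\rho=2^{-r}$ for an integer $r\ge1$. For infinitely many $n$, there is a set $U\subseteq[n]^2$ of size $\rho n^2$ on which coverage at least $|U|/128$ with at most $\rho^{-ck/\varepsilon}$ types is unattainable.

## 6 Conclusion

**The cost of clustering.** Unstructured confidence matrices can cover nearly quadratically many entries where disjoint blocks cover only linearly many. For $k\le1/\varepsilon$, the exponent governing this loss is $\Theta(\sqrt{k/\varepsilon})$. Requiring each user and each movie to have a single type squares the exponent.

**What remains open.** The type exponent $\Theta(k/\varepsilon)$ holds for all ranks. For $k\gg1/\varepsilon$, we only place the cluster exponent between $\Omega(1/\varepsilon)$ and $O(k)$. The max-norm bounds match only for fixed $K$. We also do not know whether the optimal rank exponent can be attained in polynomial time.

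## A Supporting Proofs

For $w\ge0$ and $0<\gamma\le1/2$, the weighted AM–GM inequality gives
$$w^{1-\gamma}=w^{1-2\gamma}(\sqrt w)^{2\gamma}\le w+2\gamma\sqrt w.\tag{3}$$

### A.1 Proof of Proposition 6

Expectations of matrices are under $P\times Q$.

**Linearizing the hypothesis.** The functional $J$ is subadditive and positively homogeneous, with $J(F)\ge\mathbb EF$ and $J(1)=1$. By convexity, the limit
$$\Delta(H)=\lim_{\eta\downarrow0}\frac{J(1+\eta H)-1}{\eta}-\mathbb EH$$
exists for every real matrix $H$, and $\Delta$ is subadditive and positively homogeneous. Applying (2) to $1-\eta H$ gives
$$\mathbb EH\le L\sigma(H)+\Delta(-H)\qquad(H\ge0).\tag{4}$$

We claim that
$$\Delta(H)\le2\gamma T(H)\ \text{ for all }H,\qquad \Delta(F)\le J(F)-\mathbb EF\ \text{ for }F\ge0.\tag{5}$$
The second bound follows from $J(1+\eta F)\le1+\eta J(F)$. For the first, the singular value decomposition reduces to $H=\phi\psi^\top$ with $\mathbb E_P\phi^2=\mathbb E_Q\psi^2=1$. For small $\eta$, we have the nonnegative decomposition
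$$1+\eta\phi\psi^\top=\tfrac12\sum_\pm(1\pm\sqrt\eta\,\phi)(1\pm\sqrt\eta\,\psi)^\top.$$
Since $\|1+z\phi\|_p=1+z\mathbb E\phi+\frac{p-1}2z^2\operatorname{Var}\phi+O(z^3)$, it follows that $\Delta(H)\le p-1\le2\gamma$.

**Splitting into blocks.** Write $M_{ij}=\langle u_i,v_j\rangle$ with $\mathbb E|u_i|^2=\mathbb E|v_j|^2=T:=T(M)$. For integers $s$, put
$$A_s=\{i:2^{s-1}<|u_i|\le2^s\},\qquad x_s=2^s\sqrt{P(A_s)}.$$
Define $B_s,y_s$ similarly for columns. Then $\sum x_s^2\le4T$ and $\sum y_s^2\le4T$, and $M$ vanishes outside the blocks $A_s\times B_{s'}$.

Fix a block $R=A_s\times B_{s'}$. Let $w=\mathbb E1_R$ and $D=2^{s+s'}$, so that $D\sqrt w=x_sy_{s'}$. We show that
$$\mathbb E[1_RM^2]\le2L\sigma(1_RM^2)+68\gamma\,2^{-|s+s'|}x_sy_{s'}+120\gamma\,x_s^2y_{s'}^2.\tag{6}$$

**Blocks with $D<1$.** The factorization $M_{ij}^2=\langle u_i^{\otimes2},v_j^{\otimes2}\rangle$ gives $T(1_RM^2)\le D^2\sqrt w=Dx_sy_{s'}$. Now (4) and (5), with $H=1_RM^2$, imply (6).

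**Blocks with $D\ge1$.** Let $r=4D^2$, which is an integer. If $r\gamma>1$, then $\mathbb E[1_RM^2]\le w\le r\gamma w$, and (6) holds. So assume $r\gamma\le1$.

Let $\mathcal R$ be the convex hull of the indicators of submatrices, including the empty one. It is closed under entrywise products. Grothendieck's inequality gives random signs with $\mathbb E\xi_i\zeta_j=M_{ij}/(2D)$ on $R$. After multiplying them all by one independent uniform sign,
$$\Pr[\xi_i=1,\ \zeta_j=\pm1]=\tfrac14\big(1\pm M_{ij}/(2D)\big).$$
Thus both matrices $\frac141_R(1\pm M/(2D))$ lie in $\mathcal R$. Multiplying $r$ copies of each, we find that
$$F=1_R(1-M^2/r)^r\quad\text{satisfies}\quad16^{-r}F\in\mathcal R.$$

The indicator of a submatrix of measure $w'$ has $L^p$ norm $w'^{\,1-\gamma}$. With $G=\mathbb EF\le w$, Jensen's inequality therefore gives $J(F)\le16^{r\gamma}G^{1-\gamma}$. Using $16^{r\gamma}\le1+15r\gamma$ and (3),
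$$J(F)-G\le15r\gamma w+32\gamma\sqrt w.$$

Take $H=1_R-F$. Since $|M|\le1$, we have $\frac121_RM^2\le H\le1_RM^2$. By (5),
$$\Delta(-H)\le\Delta(-1_R)+\Delta(F)\le34\gamma\sqrt w+15r\gamma w.$$
Substituting into (4) proves (6).

**Summing.** Cauchy–Schwarz, applied for each value of $s+s'$, gives $\sum2^{-|s+s'|}x_sy_{s'}\le12T$. Also $\sum x_s^2y_{s'}^2\le16T^2$. Summing (6) over all blocks proves the proposition. ∎

### A.2 Proof of Theorem 5

**The optimal family.** The function $\Phi$ is continuous and positively homogeneous. Carathéodory's theorem for cones, applied to the vectors $(h_a,\Phi(h_a))$, shows that $mn+1$ terms suffice in (MP). A maximizer therefore exists by compactness. Discarding terms with $\Phi\le0$ preserves optimality.

Since $\nu(h)\le\|h\|_{L^p(\pi)}/\rho$, each remaining term has $0<\theta(h)\le2\Lambda-1$. The single term $h=1$ has value $\Lambda$. Hence
$$Z:=\sum_a\nu(h_a)\ge1/2.$$

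**Each cluster is accurate.** Fix a term $h=fg^\top$, with $P,Q$ as in Algorithm 1. Put $\sigma=h\nu/\nu(h)$ and $\theta=\theta(h)$.

Suppose $F=\sum_bh'_b\le1$, with each $h'_b$ nonnegative and of rank one. Replacing $h$ by the terms $hh'_b$ is feasible in (MP). Moreover,
$$\nu(hh'_b)=\nu(h)\sigma(h'_b),\qquad \|hh'_b\|_{L^p(\pi)}=\|h\|_{L^p(\pi)}\|h'_b\|_{L^p(P\times Q)}.$$
Optimality gives
$$\sum_b\sigma(h'_b)\log\frac{\sigma(h'_b)}{\|h'_b\|_{L^p(P\times Q)}}\le\theta\,(1-\sigma(F)).\tag{7}$$
Because $x\log(x/y)\ge x-y$, this implies (2) with $L=2\Lambda$.

Let $V=\|M\|_{P\times Q}^2$, and apply Proposition 6 and (1). For the max-norm class, the last term of the proposition is at most $4000\gamma K^2\le\varepsilon/2$. For the rank class it is at most
$$2000\gamma(\sqrt{kV}+kV)\le\tfrac14\sqrt{\varepsilon V}+\tfrac14V\le\tfrac12V+\tfrac12\varepsilon.$$
In both cases,
$$\|M\|_{P\times Q}^2\le8\Lambda\|M\|_\sigma^2+\varepsilon.\tag{8}$$

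**Each cluster is large.** The submatrix $S_1=\{f\ge f_0\}\times\{g\ge g_0\}$ has $P\times Q$ measure at least $1/4$. Split its complement in the support into two submatrices $S_2,S_3$, and let $w_b$ be the measure of $S_b$.

Apply (7) to this partition, for which $F=1$. Since $\sum w_b^{1-\gamma}\le3^\gamma$, the relative entropy of $(\sigma(S_b))_b$ from the normalization of $(w_b^{1-\gamma})_b$ is at most $\gamma\log3$. Pinsker's inequality yields
$$\sigma(S_1)\ge3^{-\gamma}/4-\sqrt\gamma\ge1/5.$$

Put $\bar h=h/\|h\|_{L^p(\pi)}$ and $\lambda=f_0g_0/\|h\|_{L^p(\pi)}$. Then $P\times Q=\bar h^p\pi$, and $\bar h\ge\lambda$ on $S_1$. Consequently,
$$\nu(\bar h)/5\le\nu(\bar h1_{S_1})\le\pi(\bar h1_{S_1})/\rho\le\lambda^{1-p}/\rho.$$
Thus $\lambda^{p-1}\le5/(\rho\nu(\bar h))$. Also $\theta>0$ gives $\nu(\bar h)\ge\rho/e$, so $\lambda^{p-1}\le(4/\rho)^2$.

We have $P'\times Q'\le4P\times Q$, and $\bar h\le\lambda$ on the support of $P'\times Q'$. Since $p/(p-1)=1/\gamma$, we obtain
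$$P'\times Q'\le4\lambda^p\pi\le\Gamma\pi,\qquad P'\times Q'\le4\lambda^{p-1}\bar h\pi\le\frac{20h}{\rho\,\nu(h)}\pi.\tag{9}$$

The first bound gives $P'_i\le1/m'$ and $Q'_j\le1/n'$. A vector in $[0,1]^m$ with integer sum $m'$ is a convex combination of indicators of $m'$-sets. Step 4 is therefore possible, and $m'n'\ge mn/(4\Gamma^2)$.

**Averaging.** Given the chosen term, $\mathbb E\pi_R=P'\times Q'\le4P\times Q$. The constraint in (MP) gives $\sum_a\nu(h_a)\sigma_a\le\nu$. Averaging (8) with weights $\nu(h_a)/Z$ proves the first assertion.

Averaging the second bound in (9) gives $\mathbb E\pi_R\le40\pi/\rho$. So each entry belongs to $R$ with probability at most $\beta=40m'n'/(\rho mn)$.

Draw $t=\lceil3\log(2mn)/\beta\rceil\le\Gamma^2\log(2mn)$ independent submatrices. By Chernoff's bound and a union bound, with probability at least $1/2$ no entry belongs to more than $2t\beta$ of them. Condition on this event and set
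$$C'=\frac1{2t\beta}\sum_{a\le t}1_{R_a}.$$
Then $C'\le1$ and $\|C'\|_1=\rho mn/80$. The quantity $\|M\|_{C'}^2$ is the average of the $\|M\|_{R_a}^2$, and conditioning at most doubles its expectation. ∎

### A.3 Proof of Theorem 7

Start with $S=[m]\times[n]$. Repeat the following step while some $M\in\mathcal M^{\rm rk}_k$ and $a\in(0,1]$ satisfy
$$\tau:=\pi_S(|M|>a)>\varepsilon/a+4\Lambda\,\nu(|M|>a/2).$$

The rows of $M$ lie in the sup-norm unit ball of a space of dimension at most $k$. By the volumetric covering bound, they split into at most $(17/a)^k$ classes of diameter at most $a/4$. Split the columns in the same way. Delete from $S$ every product of two classes that contains an entry with $|M|>a$.

Every deleted entry has $|M|>a/2$, so $\nu(S)$ drops by at most $\tau/(4\Lambda)$. Meanwhile $|S|$ is multiplied by at most $1-\tau$. If $\Sigma$ is the sum of the values $\tau$ so far, then
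$$1-\Sigma/(4\Lambda)\le\nu(S)\le e^{-\Sigma}/\rho.$$
Suppose $\Sigma\le\Lambda$ before a step. Afterwards $\Sigma\le2\Lambda$, so $\nu(S)\ge1/2$, and therefore $\Sigma\le\log(2/\rho)\le\Lambda$ again.

Since each $\tau$ exceeds $\varepsilon$, the process stops. At that point $\nu(S)\ge1/2$, so $|S|\ge\|C\|_1/2$. Each step adds at most $k\log(17/a)\le3k/a\le3k\tau/\varepsilon$ to the logarithm of the number of types. Finally, the stopping condition gives
$$\|M\|_S^2=\int_0^12a\,\pi_S(|M|>a)\,da\le2\varepsilon+16\Lambda\|M\|_C^2.\qquad∎$$

### A.4 Proof of Theorem 8

Run Theorem 4 with failure probability $\min\{\delta,\varepsilon/8\}$ and the best accuracy allowed by $N$. For large enough $c_0$, that accuracy is at most $\varepsilon/(2048\log(e/\rho))$.

For the rank class, replace $\hat M$ by a nearest member of $\mathcal M^{\rm rk}_k$ in $\|\cdot\|_C$. This multiplies the loss by at most four. Now $M=(\hat M-M^\star)/2$ belongs to $\mathcal M^{\rm rk}_{2k}$ or $\mathcal M^{\max}_K$, respectively.

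Apply Theorem 5 or Theorem 7 to that class, with accuracy $\varepsilon/128$. On the success event, the input coverage is at least $\rho mn$. The stated structural bounds then hold, and the expected loss is at most $\varepsilon/2$. The loss never exceeds $4$, so the failure event contributes at most $\varepsilon/2$. ∎

### A.5 Proof of Theorem 9

The cut norm of a matrix is the largest absolute value of its sum over a submatrix. Alon and Naor [2] find, in deterministic polynomial time, a submatrix attaining at least an absolute fraction $c_1\in(0,1]$ of the cut norm. In this proof, put $\eta=\varepsilon/(8K^2)$ and $\gamma=c_1\eta/4$.

Maintain a residual measure $\nu'$, initially $\nu$. While its total mass is at least $1/2$, perform the following round.

Start with $R=[m]\times[n]$, and let $\sigma$ be $\nu'$ conditioned on $R$. Apply the Alon–Naor algorithm to $\sigma-\pi_R$. Suppose it finds a submatrix with discrepancy at least $c_1\eta$ in absolute value. That submatrix, or one of two submatrices partitioning its complement, is a proper submatrix $R'\subset R$ with
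$$\sigma(R')\ge\pi_R(R')+2\gamma\ge\pi_R(R')^{1-\gamma},$$
by (3). Replace $R$ by $R'$ and continue. This stops within $m+n$ steps.

At the end of the round,
$$\tfrac12\pi(R)^{1-\gamma}\le\nu'(R)\le\pi(R)/\rho,$$
so $\pi(R)\ge(\rho/2)^{1/\gamma}$. The cut norm of $\sigma-\pi_R$ is at most $\eta$. Since $\|M^2\|_{\max}\le K^2$, Grothendieck's inequality gives
$$\|M\|_R^2\le\|M\|_\sigma^2+8K^2\eta=\|M\|_\sigma^2+\varepsilon.$$
Record $R$ with weight $\nu'(R)$, and set $\nu'$ to zero on $R$.

There are at most $mn$ rounds. The recorded weights sum to at least $1/2$, and the removed measures sum to at most $\nu$. Sampling a recorded submatrix in proportion to its weight proves the theorem. ∎

### A.6 Proof of Theorem 10

Both lower bounds use the following observation.

**Lemma 12.** Let $M$ be a random matrix in the class, with finite support, that vanishes on $U$. Suppose every $C$ with a given property satisfies $\mathbb E_M\|M\|_C^2>2\varepsilon$. Then that property is unattainable on $U$.

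*Proof.* Take $M^\star=\pm M$ with a uniform sign. All revealed values are zero, so the output is independent of $M^\star$. Moreover,
$$\tfrac12\big(\|\hat M-M\|_C^2+\|\hat M+M\|_C^2\big)\ge\|M\|_C^2.$$
Achieving the property with probability at least $1/2$ would make the expected loss exceed $\varepsilon$ for some target. ∎

**The construction.** Replace $k$ by $\min\{k,\lfloor1/(36\varepsilon)\rfloor\}$. For the max-norm class, take $k=\lfloor1/(36\varepsilon)\rfloor$. Set
$$q=\Big\lfloor\sqrt{\tfrac k{36\varepsilon}}\Big\rfloor,\quad r=\Big\lfloor\frac{q^2\log(1/\rho)}{4k}\Big\rfloor,\quad z=\frac{rk}{128q},\quad s=\max\{128q,\ ne^{1-z}\}.$$
For small $\varepsilon_0$, we have $q\ge\max\{k,2\}$, $q=\Theta(\kappa_0)$, $r\ge1$ and $z=\Theta(q\log(1/\rho))$.

Give the rows and columns independent uniform labels $x_i,y_j\in[q]^r$. For $l\in[r]$, define
$$M_l(i,j)=1[x_{il}=y_{jl}\le k].$$
Each $M_l$ has rank at most $k$ and max-norm at most $1$. Their common zero set $U_0$ satisfies
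$$\mathbb E|U_0|/n^2=(1-k/q^2)^r\ge e^{-2rk/q^2}\ge\sqrt\rho.$$

**Large sets have balanced labels.** A pair $(l,d)\in[r]\times[k]$ is *rare* in a row set $A$ if fewer than $|A|/(2q)$ of its rows have $x_{il}=d$. Call $A$ *skewed* if at least $rk/4$ pairs are rare. Use the same terms for columns.

Fix $A$ of size $a\ge s$, and a set $D$ of $\lceil rk/4\rceil$ pairs. The number of $(i,l)\in A\times[r]$ with $(l,x_{il})\in D$ is a sum of independent Bernoulli variables with total mean $a|D|/q$. By Chernoff's bound, all pairs of $D$ are rare with probability at most $e^{-a|D|/(8q)}\le e^{-4az}$.

There are at most $2^{rk}\le e^{az}$ choices of $D$, and at most $(en/a)^a\le e^{az}$ choices of $A$. If $z\ge1$, the probability that some row or column set of size at least $s$ is skewed is therefore at most
$$2\sum_{a\ge s}e^{-2az}\le3e^{-2rk}\le\tfrac1{10}e^{-2rk/q^2}.$$
If $z<1$, then $s>n$ and there are no such sets.

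Hence some labeling has no skewed set of size at least $s$, and has $|U_0|\ge0.9\sqrt\rho\,n^2\ge\rho n^2$. Fix this labeling, and choose $U\subseteq U_0$ of size $\lceil\rho n^2\rceil$.

If $|A|,|B|\ge s$, at least $rk/2$ pairs are rare in neither set. Thus
$$\frac1r\sum_l\|M_l\|_{A\times B}^2\ge\frac k{8q^2}.\tag{10}$$

**Clustered confidence matrices.** Let $C=\sum_af_ag_a^\top$ have overlap $t$. Since $C\le1$, we can rescale each term so that $f_a,g_a\le1$. Then
$$f_ag_a^\top=\int_0^1\!\!\int_0^11_{\{f_a>\alpha\}\times\{g_a>\beta\}}\,d\alpha\,d\beta.$$
Submatrices with a side shorter than $s$ contribute total mass at most
$$s\sum_a\big(|\operatorname{supp}f_a|+|\operatorname{supp}g_a|\big)\le2tsn.$$
If $\|C\|_1\ge4tsn$, then (10) applies to at least half of the mass. In that case,
$$\frac1r\sum_l\|M_l\|_C^2\ge\frac k{16q^2}>2\varepsilon.$$
Lemma 12 and the estimates for $q$ and $z$ finish the proof. ∎

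### A.7 Proof of Theorem 11

Let $q=\lfloor k/(36\varepsilon)\rfloor\ge k$, and let $n$ be a multiple of $q^r2^{rq}$. Label the rows by $x\in[q]^r$ and the columns by $y\in\{0,1\}^{r\times q}$, using every label equally often. Define
$$W(x,y)=\frac1r\sum_ly_{l,x_l},\qquad U=\{W=0\}.$$
Then $|U|=\rho n^2$.

Choose $l\in[r]$ and a $k$-set $D\subseteq[q]$ uniformly. The matrix $M(x,y)=y_{l,x_l}1[x_l\in D]$ has rank at most $k$ and vanishes on $U$. Also $\mathbb E_M[M^2]=(k/q)W$.

Put $\eta=2^{-23}$. Suppose $C$ has at most $t=\rho^{10}e^{\eta rq/8}$ distinct columns, and $\|C\|_1\ge|U|/128\ge\rho^8n^2$. Call a class $B$ of identical columns of $C$ *large* if $|B|\ge e^{-\eta rq/8}n$. The other classes contain at most $\rho^{10}n^2$ entries in total.

Fix a large class $B$, and let $\beta_{ld}$ be the mean of $y_{ld}$ on $B$. Subadditivity of entropy and Pinsker's inequality give
$$2\sum_{l,d}(\beta_{ld}-\tfrac12)^2\le\log(n/|B|)\le\eta rq/8.$$
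So at most $\eta rq$ pairs have $\beta_{ld}<1/4$.

Call a row *exceptional for $B$* if $\beta_{l,x_l}<1/4$ for at least $r/2$ indices $l$. For a uniform row, these events are independent across $l$, and their expected number is at most $\eta r$. By Chernoff's bound, the fraction of exceptional rows is at most $(2e\eta)^{r/2}\le\rho^{10}$.

Small classes and exceptional rows together account for at most $2\rho^{10}n^2\le\|C\|_1/2$ entries. On each remaining set $\{i\}\times B$, the matrix $C$ is constant and $W$ has mean at least $1/8$. Therefore
$$\mathbb E_M\|M\|_C^2\ge\frac k{16q}>2\varepsilon.$$
For small $\varepsilon_0$, we have $t\ge\rho^{-ck/\varepsilon}$. Lemma 12 completes the proof. ∎
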